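# Normalized Attention Generalizes to Every Context Size Once Pretraining Reaches the Cube of the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) are pretrained on contexts of bounded size and then asked for posterior predictive distributions (PPDs) on much larger ones. Kang, Lee and Cheng (2026) linked this ability to normalization, depth and the pretraining range through a hand-built network for Gaussian process regression. We prove a guarantee that holds for every prior and does not depend on which algorithm the weights implement. It covers attention stacks whose scores are computed from the input tokens. With $L$ normalized layers, pretraining on sizes $n_{\min},\dots,N$ is as good in mean square as pretraining on all sizes, up to a constant factor, once
$$N\gtrsim L^2\max\{n_{\min},BL\}$$
up to logarithms. Here $B$ measures how concentrated the attention is. The value weights enter only through the logarithm of their size, and not at all when attention is divided by the context size. We deduce a bound on the error of the binned PPD at every larger size. The threshold is sharp: below it, a network can be accurate throughout pretraining and fail afterwards. Without normalization, every such network that uses its context diverges. With MLPs between the layers, the required $N$ can be exponential in $L$.

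## 1 Introduction

In-context learning maps a dataset $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ and a query $x$ to a prediction of the label $y$ in one forward pass. Prior-data fitted networks (Müller et al., 2022) make this prediction probabilistic. They are trained on datasets simulated from a prior, so the optimal output is the posterior predictive distribution.

Pretraining can only afford contexts up to some size $N$, yet PFNs are used well beyond it (Hollmann et al., 2025). Kang, Lee and Cheng (2026), henceforth KLC, call this *$n$-generalization*. They construct an attention stack that runs a Richardson iteration for the predictive mean and variance of a Gaussian process (GP), and they observe that normalization keeps its step size stable as $n$ varies. In their experiments, unnormalized networks fail outside the pretraining range. Normalized networks do much better, and improve when the range is widened.

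As KLC point out, a construction does not tell us what pretraining returns. The same limitation applies to the constructions of Yan et al. (2026) and Young (2026). The loss never sees a context larger than $N$, and many weights fit the sizes it does see. We therefore ask: *how large must $N$ be before every network that fits the pretraining range is forced to generalize?*

Existing tools do not give a useful answer for deep networks. Nagler (2023) studies a fixed PFN as $n\to\infty$. Huang et al. (2025) prove length generalization from a sufficiently large training length, and Izzo et al. (2025) quantify that length for one and two layers. Size-transfer bounds such as those of Levin et al. (2025) use Lipschitz constants. These multiply across layers, so in general they require $N$ to be exponential in the depth.

**Contributions.** We answer the question for attention stacks whose scores depend on the input tokens. This is the form of the networks that KLC train.

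1. We show that a depth-$L$ softmax stack is close to a statistic of degree $\tilde O(L)$, uniformly over large $n$ (Theorem 3.2). Its risk is then nearly a polynomial in $1/n$.
2. We prove that accuracy on the pretraining range extends to all larger sizes once $N\ge\tilde O(L^2\max\{n_{\min},BL\})$ (Theorem 4.1). This gives a guarantee for the binned PPD under any prior (Theorem 4.2) and explicit rates for GPs (Corollary 4.3).
3. We prove a matching lower bound (Theorem 5.1). We also show that the result fails without normalization (Theorem 5.2) or with MLPs between layers (Remark 5.3).

To our knowledge, this is the first sharp relation between depth and the pretraining size that forces $n$-generalization.

The method has precedents elsewhere. Expansions in $1/n$ underlie the jackknife (Quenouille, 1956). Inequalities for polynomials in $1/n$ are central to Zhandry (2012), where a cube of the degree also appears, and to the work of Chen et al. (2024a,b) on random matrices. Those inequalities assume bounds at arbitrarily large $n$. We prove a version that uses only an average over $n\le N$.

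## 2 Background and Problem Setup

**Tasks.** A parameter $\theta$ is drawn from an arbitrary prior. Given $\theta$, the pairs $z_i=(x_i,y_i)$, $i\ge1$, and the test pair $(x,y)$ are i.i.d. with law $P_\theta$. Write $\omega=(\theta,x)$. We use $|\cdot|$ for Euclidean and operator norms, and $\|X\|=(\mathrm E|X|^2)^{1/2}$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

**Transformer architecture.** The tokens are $z_1,\dots,z_n$ and a query token $\star$. Starting from an embedding $h_0(z)=\phi(z)$, layer $l=1,\dots,L$ computes
$$
h_l(z)=U_lh_{l-1}(z)+\sum_{j=1}^H\frac{S_{lj}h_{l-1}(z)+\sum_{i=1}^n w_{lj}(z,z_i)V_{lj}(z,z_i)h_{l-1}(z_i)}{\sum_{i=1}^n w_{lj}(z,z_i)}. \tag{1}
$$
The output is $F_n=h_L(\star)$. The embedding $\phi$, scores $w_{lj}$ and value matrices $V_{lj}$ are arbitrary measurable functions. They may depend on the query $x$, but not on $n$. Widths are arbitrary and may vary by layer, so a linear readout can be folded into layer $L$.

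Scores take values in $\{0\}\cup[w_0,1]$ for some $w_0>0$, and a head with zero denominator returns zero. Softmax attention corresponds to $w=\exp(\text{logit})$, with logits shifted to be nonpositive. Two numbers describe the network.

* It has *sharpness* $B\ge1$ if $\int w_{lj}(z,z')P_\theta(dz')\ge1/B$ for all $l,j,\omega$ and all tokens $z$ that can occur.
* It has *gain* $W\ge2$ if $\mathrm E|\phi(z)|^4\le W^4$ for $z\in\{z_1,\star\}$ and, for every $l$,
$$|U_l|+\sum_j\big(\sup|V_{lj}|+|S_{lj}|/w_0\big)\le W.$$

For example, Gaussian scores of bandwidth $b\le1$ have $B=O(b^{-d})$ when the covariates lie in $[0,1]^d$ with density bounded below.

The learnable normalized transformer of KLC has the form (1). Its first layer reads only the query and serves as $\phi$. Its scores are Gaussian kernels of learned linear maps of the covariates, and $S_{lj}$ is its tokenwise scaled skip connection. Its sharpness and gain are finite when the covariates entering the scores are bounded.

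**Mean normalization.** We call the network *mean-normalized* if all scores equal one. The denominator is then $n$, and any attention kernel, signed or not, can be placed in $V_{lj}(z,z')$. This includes the gradient descent constructions of von Oswald et al. (2023) and Cheng et al. (2024), with steps scaled by $1/n$. Here we impose no gain bound. We only assume that $\phi$ and $V_{lj}$, evaluated at tokens, have finite moments of all orders.

**Pretraining.** As in KLC, the context size is uniform on $\{n_{\min},\dots,N\}$. A *target* is any square-integrable sequence $g=(g_n)$, such as the moments or bin probabilities of the PPD. The pretraining error is
$$
\|F-g\|_{\rm pre}^2=\frac1{N-n_{\min}+1}\sum_{n=n_{\min}}^N\|F_n-g_n\|^2 .
$$

## 3 Normalized Attention Has Low Degree

**Polynomial statistics.** A sequence $G=(G_n)$ is a *polynomial statistic of degree at most $k$* if
$$
G_n=\sum_{a+r\le k}n^{-a-r}\sum_{i_1,\dots,i_r=1}^n g_{ar}(\omega;z_{i_1},\dots,z_{i_r}). \tag{2}
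$$
Here $a,r\ge0$. The kernels $g_{ar}$ do not depend on $n$ and are square-integrable for every pattern of repeated indices. They may depend on the unknown $\theta$, since they are used only in the analysis. Put $G_\infty=\sum_r\int g_{0r}\,dP_\theta^{\otimes r}$.

**Lemma 3.1.** *For such a statistic, there is a polynomial $\pi$ of degree at most $2k$ with $\|G_n\|^2=\pi(1/n)$ for all $n\ge1$ and $\|G_\infty\|^2=\pi(0)$.*

A mean-normalized network of depth $L$ has degree at most $L$, because each layer adds one average or one factor $1/n$. This explains the role of normalization. In the variable $1/n$, all unseen larger sizes lie in the short interval $[0,1/N]$, next to the pretraining range.

**Softmax denominators.** The random denominators in (1) destroy the exact polynomial form. Approximating each one separately would cost a degree of order $L\log W$ per layer. Expanding them jointly costs about this much only once.

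**Theorem 3.2 (Degree of a softmax stack).** *Let $F$ have depth $L$, $H$ heads, sharpness $B$ and gain $W$. Let $0<\delta\le1$, and let $k$ be an integer with*
$$k\ge C_0\{L\log(BW)+\log(H/\delta)\}. \tag{3}$$
*Then there is a polynomial statistic $G$ of degree at most $k$ such that $\|F_n-G_n\|\le\delta$ for all $n\ge256Bk$.*

We call $(k,B,\delta)$ *admissible* for $F$ if (3) holds. For a mean-normalized network we also call $(k,1,0)$ admissible for every $k\ge L$. The conclusion of Theorem 3.2 holds in both cases.

## 4 From the Pretraining Range to All Context Sizes

Given an admissible triple, define
$$
T=\big\lceil C_1k^2\max\{n_{\min},Bk\}\big\rceil,\qquad n_*=\frac N{(800k)^2},\qquad \mathrm{App}(g)=\inf_G\sup_{n\ge n_*}\|G_n-g_n\|.
$$
The infimum is over polynomial statistics of degree at most $k$.

**Theorem 4.1 (Pretraining determines all larger sizes).** *Let $(k,B,\delta)$ be admissible for $F$, and let $N\ge T$.*

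*(a) For every target $g$,*
$$\sup_{n\ge N}\|F_n-g_n\|\le C\big(\|F-g\|_{\rm pre}+\mathrm{App}(g)+\delta\big).$$

*For (b) and (c), fix a square-integrable function $\bar g$ of $\omega$. Put $\mathcal R(n)=\|F_n-\bar g\|^2$ and $M^2=\max_{n_{\min}\le n\le T}\mathcal R(n)$.*

*(b) There is a function $F_\infty$ of $\omega$ such that $\|F_n-F_\infty\|\le C(M\sqrt{T/n}+\delta)$ for all $n\ge T$.*

*(c) If $N\ge4T$ is even, then for all $n\ge N$,*
$$
\Big|\mathcal R(n)-\mathcal R(N)+\Big(1-\frac Nn\Big)\{\mathcal R(N/2)-\mathcal R(N)\}\Big|\le C(M+\delta)^2\frac{T^2}{N^2}+C\delta(M+\delta).
$$

Part (a) yields an oracle inequality. Let $\mathcal F$ be a family of networks with a common admissible triple, and let $\hat F$ minimize the pretraining error over $\mathcal F$. By Theorem 3.2, $\mathrm{App}(g)$ is at most $\delta$ plus the worst error, over all sizes, of any member of $\mathcal F$. Hence
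$$
\sup_{n\ge N}\|\hat F_n-g_n\|\le C\Big(\inf_{F\in\mathcal F}\ \sup_{n\ge n_{\min}}\|F_n-g_n\|+\delta\Big).
$$
So the pretrained network competes with the best network chosen with access to contexts of every size.

Part (c) predicts the learning curve beyond the range. Up to the stated error, the risk falls from $N$ to $\infty$ by the same amount as it fell from $N/2$ to $N$.

**Binned PPDs.** Partition the label space into finitely many bins, with the outer bins absorbing the tails. Let $p_n$ be the bin probabilities of the PPD, and let $q_n=\operatorname{softmax}(\ell(F_n))$. The head $\ell$ may be any map with $|\ell(u)-\ell(u')|_\infty\le\Lambda|u-u'|$, such as a ReLU MLP.

Put $\mathrm{KL}_n=\mathrm E\,\mathrm{KL}(p_n\,\|\,q_n)$. Its average $\overline{\mathrm{KL}}$ over the pretraining range is the excess of the PFN log loss over the Bayes loss. Let $\mathrm{Ent}_n$ be the conditional entropy of the bin of $y$ given $(\mathcal D_n,x)$, and let $\beta_n=\mathrm{Ent}_n-\lim_m\mathrm{Ent}_m$. Thus $\beta_n$ is what the Bayes predictor has still to gain after $n$ observations. It decreases to zero under every prior.

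**Theorem 4.2 (PPD generalization).** *Let $(k,B,\delta)$ be admissible for $F$, let $N\ge2T$, and put $M=\max_{n_{\min}\le n\le T}\|F_n\|$. Then*
$$
\sup_{n\ge N}\mathrm{KL}_n\le2\,\overline{\mathrm{KL}}+\beta_{\lceil N/2\rceil}+C\Lambda\big(M\sqrt{T/N}+\delta\big).
$$

The factor $M$ is the actual size of the output during pretraining. It takes the place of the product of layer norms, which can be as large as $W^L$.

**GP regression.** Let $y_i=f(x_i)+\mathcal N(0,\sigma^2)$, where $f$ is a centered GP independent of the i.i.d. covariates. Assume its kernel $\kappa$ is continuous with $\kappa(x,x)\le1$. Let $g_n=(\mu_n,\tau_n)$ be the predictive mean and variance. With $\lambda_i$ the eigenvalues of $\kappa$ under the covariate law, define
$$\varrho(a)^2=2(\sigma+1/\sigma)^2\sum_i\min\{\lambda_i,1/a\}.$$
This tends to zero as $a\to\infty$. For the RBF kernel and Gaussian covariates in dimension $d$, it is $O((\log a)^d/a)$, by the eigenvalue formula in Rasmussen and Williams (2006, §4.3.1).

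**Corollary 4.3.** *Let $N\ge T$.*

*(i) For every such GP, $\mathrm{App}(g)\le\varrho(n_*)$.*

*(ii) For the linear kernel with $|x|\le1$ and $\mathrm E\,xx^\top\succeq\lambda I_d$,*
$$\mathrm{App}(g)\le2\sqrt d\,\exp\{-k\lambda/(4+4\sigma^2)\}.$$

*(iii) Some mean-normalized network of depth $L$ has pretraining error at most $\varrho(L)$. If $N\ge C_1L^2\max\{n_{\min},L\}$, every such network has error at most $C\varrho(L)$ at all $n\ge N$.*

Part (iii) shows that the theorem applies to accurate networks. KLC use depth of order $n\log(1/\epsilon)$ to solve the kernel system of a given context. For absolute error averaged over contexts, a depth independent of $n$ is enough.

## 5 What Limits Generalization

**A shorter range is not enough.** The next result matches the dependence of $T$ on all three of $L$, $n_{\min}$ and $B$.

**Theorem 5.1 (Sharpness of the threshold).** *Suppose the covariate law is atomless and does not depend on $\theta$. Let $B\ge1$, $0<\varepsilon<1$, $L\ge9\log(4/\varepsilon)$ and*
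$$N\le\frac{L^2\max\{n_{\min},BL\}}{54\log^2(4/\varepsilon)}.$$
*Then there is a scalar one-head network $D$ of depth $L$, sharpness $B$ and gain $L^2\max\{n_{\min},L\}$ such that*
$$\max_{n_{\min}\le n\le N}\|D_n\|\le\varepsilon,\qquad\lim_{n\to\infty}\|D_n-1\|=0.$$
*If $B=1$, it is mean-normalized.*

Run $D$ beside the GP network of Lemma B.1 and add it to the predicted mean. The result has pretraining error at most $\varrho(L)+\varepsilon$ and limiting error at least $1-\varrho(L)$.

The threshold is therefore $\Theta(L^2\max\{n_{\min},L\})$ for mean normalization. For softmax networks with $W$, $H$ and $1/\delta$ polynomially bounded, it is $L^2\max\{n_{\min},BL\}$ up to logarithmic factors.

**Normalization is necessary.** KLC show that their unnormalized iteration becomes unstable for large $n$. No other choice of weights avoids divergence.

**Theorem 5.2.** *Replace every denominator in (1) by one, and assume finite moments as for mean normalization. Let $F_0$ be the output on the empty context. Then either $F_n=F_0$ almost surely for every $n$, or $\liminf_n\|F_n\|/\sqrt n>0$.*

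**Remark 5.3 (MLPs between layers).** No polynomial threshold holds once nonlinear blocks are interleaved with attention. One layer with $\phi=1$, $w=1$, $U=V=0$ and $S=1$ produces $h=1/n$. Applying the ReLU map $h\mapsto\min\{2h,1\}$ a further $L-1$ times gives $1-h=(1-2^{L-1}/n)_+$. This is zero for all $n\le2^{L-1}$ and tends to one. All weights and activations in this example are bounded by two in absolute value.

## 6 Discussion

The results give normalization, depth and the pretraining range separate roles. Normalization makes the risk a function of $1/n$ that is nearly polynomial. Depth sets the degree of that polynomial. The range determines whether pretraining has seen enough of it to control its values near zero. Depth improves the best attainable error, but it also raises the pretraining size needed to rule out later failure. None of this requires the network to implement a recognizable solver.

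The scope has limits. Production PFNs interleave MLPs and compute scores from hidden states, so they are not covered, and Remark 5.3 shows that they need further assumptions. Softmax Gaussian scores on unclipped Gaussian covariates, as in KLC's simulations, have infinite sharpness. That setting is covered only after clipping or under mean normalization. Our constants are large, and we report no experiments.

The hypotheses also concern population second moments, and quantiles cannot replace them. Give embedding $N^2$ to a token of probability $N^{-2}$, and zero to all others. The context average is then zero with probability at least $1-1/N$ during pretraining, yet it converges to one. Finally, we do not analyze whether an optimizer reaches a small pretraining error.

## References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024a). A new approach to strong convergence. arXiv:2405.16026.

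Chen, C.-F., Garza-Vargas, J. and van Handel, R. (2024b). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

Cheng, X., Chen, Y. and Sra, S. (2024). Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*.

Hollmann, N. et al. (2025). Accurate predictions on small data with a tabular foundation model. *Nature* 637.

Huang, X. et al. (2025). A formal framework for understanding length generalization in transformers. *ICLR*.

Izzo, Z., Nichani, E. and Lee, J. D. (2025). Quantitative bounds for length generalization in transformers. Preprint.

Kang, G., Lee, C. J. and Cheng, X. (2026). Transformers can learn posterior predictive distributions in-context. *ICML*. arXiv:2605.26713.

Levin, E., Ma, Y., Díaz, M. and Villar, S. (2025). On transferring transferability: Towards a theory for size generalization. Preprint.

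Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J. and Hutter, F. (2022). Transformers can do Bayesian inference. *ICLR*.

Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

von Oswald, J. et al. (2023). Transformers learn in-context by gradient descent. *ICML*.

Yan, M., Li, D., Kulick, C. and Tang, S. (2026). Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475.

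Young, R. (2026). Characterizing the representational capacity of neural processes. arXiv:2605.24210.

Zhandry, M. (2012). How to construct quantum random functions. *FOCS*.

## A Polynomials in $1/n$

We use three classical facts (Borwein and Erdélyi, 1995). In the first two, $p$ has degree at most $K$ and $|p|\le1$ on $[-1,1]$.

**Bernstein's inequality.** $|p'(s)|\le K/\sqrt{1-s^2}$ for $|s|<1$.

**Growth off the interval.** $|p(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^K$ for complex $\zeta$. In particular, $|p|\le14^K$ on $[-7,7]$. Substituting $\zeta=1-2y$ shows that a polynomial of degree at most $K$ bounded by one on $[0,1]$ has modulus at most
$$\big(\sqrt{|y|}+\sqrt{1+|y|}\big)^{2K}\le e^{2K\sqrt{|y|}}\qquad(y\in\mathbb C). \tag{4}$$

**Chebyshev steps.** For $0<K_0<K_1$ and $r\ge1$, there are $\eta_1,\dots,\eta_r\in[K_0,K_1]$ such that
$$\Big|\prod_{i=1}^r(1-\eta_i/K)\Big|\le2e^{-2r\sqrt{K_0/K_1}}\quad\text{for all }K\in[K_0,K_1]. \tag{5}$$

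The next lemma is the extrapolation tool. Its proof uses two standard devices: a Fejér kernel, and the damping factor from the theory of incomplete polynomials.

**Lemma A.1.** *Let $\pi$ have degree at most $r$, where $r\ge1$. Put $\gamma=1/(400r)$ and let $N\ge8\gamma^{-3}$. Then*
$$\sup_{u\in\mathbb C,\ |u|\le1/N}|\pi(u)|\le\frac CN\sum_{\gamma^2N\le n\le N}|\pi(1/n)|.$$

*Proof.* Assume $\pi\ne0$ and put $m=\gamma^2N$. With $\mathsf T_r$ the Chebyshev polynomial, let
$$\psi(y)=\Big(\frac{1-\mathsf T_r(1-2y)}{2r^2y}\Big)^2,\qquad\text{so that}\qquad\psi(s^2)=\Big(\frac{\sin(r\arcsin s)}{rs}\Big)^4.$$
Then $\psi$ is a polynomial of degree at most $2r$, $\psi(0)=1$, and $0\le\psi(s^2)\le\min\{1,(rs)^{-4}\}$ for $0<s\le1$. Define
$$p_0(y)=\pi(y/m)\psi(y),\qquad p(y)=p_0(y)(1-y)^{21r},\qquad A=\max_{[0,1]}|p|.$$
The degrees of $p_0$ and $p$ are at most $3r$ and $24r$.

**Step 1 (Location of the maximum).** On $[0,1/4]$ we have $|p_0|\le(4/3)^{21r}A$. The growth bound gives $|p_0|\le14^{3r}(4/3)^{21r}A$ on $[0,1]$. So on $[1/2,1]$,
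$$|p|\le\{14(2/3)^7\}^{3r}A<A.$$
Hence $A=|p(s_*^2)|$ for some $s_*\in[0,1/\sqrt2]$.

**Step 2 (Sample points near the maximum).** The polynomial $p(s^2)$ has degree at most $48r$ and is bounded by $A$ on $[-1,1]$. By Bernstein's inequality, its derivative is at most $100rA$ in absolute value on $[0,3/4]$. Put $s_0=s_*+\gamma$. Then $|p(s^2)|\ge A/2$ for $s\in[s_0,s_0+\gamma]$.

The point $s=\sqrt{m/n}$ lies in this interval exactly when
$$n\in J=[m/(s_0+\gamma)^2,\ m/s_0^2].$$
Since $\gamma\le s_0$ and $s_0+\gamma\le1$, we have $J\subset[\gamma^2N,N]$. The length of $J$ is at least
$$\frac{2m\gamma}{(s_0+\gamma)^3}\ge\frac{N\gamma^3}{4s_0^3}\ge2.$$
So $J$ contains at least $N\gamma^3/(8s_0^3)$ integers. At each of them, the bound on $\psi$ gives $|\pi(1/n)|\ge(rs_0)^4A/2$. Therefore
$$\frac1N\sum_{n\in J}|\pi(1/n)|\ge\frac{A\gamma^3r^4s_0}{16}\ge\frac{A}{16\cdot400^4}.$$

**Step 3 (The disc).** Let $|u|\le1/N$ and $y=mu$, so $|y|\le\gamma^2$. By (4), $|p(y)|\le e^{0.12}A$. Also by (4), $|\psi|\le e$ on the disc of radius $(4r)^{-2}$. The Schwarz lemma then gives $|\psi(y)-1|\le16(1+e)r^2\gamma^2<0.01$. Finally, $|1-y|^{21r}\ge1-21r\gamma^2>0.99$. Thus $|\pi(u)|\le2A$, and Step 2 finishes the proof. ∎

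## B Auxiliary Lemmas

### B.1 Proof of Lemma 3.1

Expand $\mathrm E|G_n|^2$ using (2), and consider the terms coming from $g_{ar}$ and $g_{a'r'}$. By exchangeability, the expectation of a term depends only on which of its $r+r'$ indices coincide. It is finite by Cauchy–Schwarz.

A coincidence pattern with $b$ distinct indices occurs $n(n-1)\cdots(n-b+1)$ times. Put $v=a+a'+r+r'$, so that $b\le v\le2k$. With $u=1/n$, the total weight of the pattern is
$$u^{v-b}\prod_{i=0}^{b-1}(1-iu).$$
This is a polynomial of degree at most $2k$. It vanishes at zero unless $a=a'=0$ and all indices are distinct. By conditional independence given $\omega$, those remaining patterns sum to $\mathrm E|G_\infty|^2$. ∎

### B.2 GP estimates uniform in $n$

Let $F^{(L)}$ be KLC's construction with $L$ Richardson steps of size $\eta/n$, where $\eta=1/(1+\sigma^2)$. Starting from $u=0$, it iterates
$$u(\cdot)\leftarrow\Big(1-\frac{\eta\sigma^2}n\Big)u(\cdot)+\frac\eta n\sum_{i=1}^n\kappa(x_i,\cdot)\{v_i-u(x_i)\}$$
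in two channels, with $v_i=y_i$ and $v_i=\kappa(x_i,x)$. It outputs $u(x)$ from the first channel and $\kappa(x,x)+\sigma^2-u(x)$ from the second. This is a mean-normalized network of depth $L$.

**Lemma B.1.** *In the setting of Corollary 4.3, for all $n\ge1$,*
$$\|g_n-(f(x),\sigma^2)\|\le\varrho(n),\qquad\|F^{(L)}_n-g_n\|\le\varrho(L).$$
*In the linear case, also $\|F^{(L)}_n-g_n\|^2\le2e^{-L\eta\lambda/2}+2de^{-n\lambda/8}$.*

*Proof.* Let $\mathbf K$ be the Gram matrix of the context and $\kappa_x=(\kappa(x_i,x))_i$. Put
$$\nu(s)=\kappa(x,x)-\kappa_x^\top(\mathbf K+sI)^{-1}\kappa_x\in[0,1].$$
We first use a leave-one-out argument, as in Mourtada and Rosasco (2022). Let $\mathbf K_+$ be the Gram matrix that includes the query. By the Schur complement formula, the last diagonal entry of $\mathbf K_+(\mathbf K_++sI)^{-1}$ is $\nu(s)/(\nu(s)+s)$. By exchangeability, its expectation is the expected trace divided by $n+1$.

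The nonzero spectrum of $\mathbf K_+$ is that of a sum of $n+1$ rank-one operators on the reproducing kernel Hilbert space. The mean of this sum has eigenvalues $(n+1)\lambda_i$. Jensen's inequality for the concave trace function, together with $\nu\le1$, gives
$$\mathrm E\,\nu(s)\le(1+s)\sum_i\frac{\lambda_i}{n\lambda_i+s}. \tag{6}$$
The first claim follows, because $\|g_n-(f(x),\sigma^2)\|^2=\mathrm E\{\nu(\sigma^2)+\nu(\sigma^2)^2\}\le2\,\mathrm E\,\nu(\sigma^2)$.

Now put $A=\mathbf K+\sigma^2I$ and $R=(I-\eta A/n)^L$. The iteration returns $u(x)=\kappa_x^\top(I-R)A^{-1}v$. So the error in the variance is
$$\xi=\kappa_x^\top RA^{-1}\kappa_x\in[0,1].$$
Given the covariates, the label vector has covariance $A$. The error in the mean therefore has conditional second moment $\kappa_x^\top R^2A^{-1}\kappa_x\le\xi$. Thus $\|F_n^{(L)}-g_n\|^2\le2\,\mathrm E\,\xi$.

Let $t=1/(\eta L)$ and $s=\sigma^2+nt$. Since $(1-a)^L\le1/(1+La)$ on $[0,1]$, we have $R\preceq nt(A+ntI)^{-1}$. Hence
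$$\xi\le\nu(s)-\nu(\sigma^2)\le\frac{nt}s\,\nu(s),$$
where the second inequality holds because $\nu$ is concave and nonnegative. By (6),
$$\mathrm E\,\xi\le(1+\sigma^{-2})\sum_i\min\{\lambda_i,t\}\le\varrho(L)^2/2.$$

For the linear kernel, let $\hat\lambda$ be the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^\top$. The vector $\kappa_x$ lies in the range of $\mathbf K$, so $\xi\le(1-\eta\hat\lambda)^L$. The matrix Chernoff inequality (Tropp, 2012) gives $\mathrm P(\hat\lambda<\lambda/2)\le de^{-n\lambda/8}$ when $|x_i|\le1$. This proves the last claim. ∎

## C Proof of Main Theorems

### C.1 Proof of Theorem 3.2

Put $q=k-L$ and $m=n/B$. For $n\ge256Bk$ we have $m\ge256q$.

**Step 1 (Joint expansion of the denominators).** For each head define
$$d_{lj}(z)=\int w_{lj}(z,z')P_\theta(dz'),\qquad\Delta_{lj}(z)=\frac1n\sum_{i=1}^n\Big(\frac{w_{lj}(z,z_i)}{d_{lj}(z)}-1\Big).$$
The denominator in (1) equals $nd_{lj}(z)\{1+\Delta_{lj}(z)\}$. For complex $t$, replace it by $nd_{lj}(z)\{1+t\Delta_{lj}(z)\}$ in every head of every layer. Call the resulting states $h_l(z;t)$. Expand the output at $t=0$ and truncate:
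$$h_L(\star;t)=\sum_{i\ge0}c_it^i,\qquad G_n=\sum_{i=0}^qc_i.$$

Extend the notion of degree in (2) to expressions with a free token $z$. Degrees add under multiplication, and each $\Delta_{lj}(z)$ has degree one. Dividing by $n$ raises the degree by one, as does averaging over the context against a kernel.

By induction on $l$, the coefficient of $t^i$ in $h_l(z;t)$ has degree at most $l+i$. Its kernels are finite sums of bounded matrices applied to $\phi$ at one token, so they are square-integrable. Thus $G$ is a polynomial statistic of degree at most $L+q=k$.

**Step 2 (Pathwise bounds).** Let $\rho$ be the maximum of $|\Delta_{lj}(z)|$ over all heads, layers and the $n+1$ tokens. Write
$$[h]=\max\Big\{|h(\star)|,\ \frac1n\sum_i|h(z_i)|\Big\},\qquad X=(2BW)^L[\phi].$$
If $|t|\rho\le1/2$, every modified denominator has modulus at least $n/(2B)$. Since $w_{lj}\le1$, it follows that $[h_l(\cdot;t)]\le2BW[h_{l-1}(\cdot;t)]$. So $h_L(\star;t)$ is holomorphic and bounded by $X$ on this disc, and Cauchy's estimate gives $|c_i|\le X(2\rho)^i$.

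If $\rho\le1/4$, then $F_n=h_L(\star;1)$ and
$$|F_n-G_n|\le X2^{-q}. \tag{7}$$

If $\rho>1/4$, then $|G_n|\le2X(4\rho)^q$. In the original network, each layer multiplies $\max_z|h(z)|$ by at most $W$. This is because attention forms a convex combination and a nonzero denominator is at least $w_0$. Hence $|F_n|\le W^Ln[\phi]\le nX$, and
$$|F_n-G_n|\le3nX(4\rho)^q. \tag{8}$$

**Step 3 (Concentration).** Condition on $\omega$ and on one token $z$. Apart from the possible term where $z$ attends to itself, the summands of $n\Delta_{lj}(z)$ are independent and centered. They have absolute value at most $B$ and variance at most $B$. The self term also has absolute value at most $B$.

Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
$$\mathrm E\,e^{\pm m\Delta_{lj}(z)/16}\le e^{1/16+m/256}.$$
Summing over signs, heads, layers and tokens gives $\mathrm E\,e^{m\rho/16}\le5LHn\,e^{m/256}$.

On the event $\rho>1/4$, we have $(4\rho)^{4q}\le e^{4q(4\rho-1)}\le e^{m\rho/16-m/64}$. Therefore
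$$\mathrm E\big[(4\rho)^{4q};\ \rho>1/4\big]\le5LHn\,e^{-3m/256}. \tag{9}$$

**Step 4 (Conclusion).** Minkowski's inequality gives $(\mathrm EX^4)^{1/4}\le2W(2BW)^L$. Combining (7)–(9) with Hölder's inequality,
$$\|F_n-G_n\|\le2W(2BW)^L\Big\{2^{-q}+3n(5LHn)^{1/4}e^{-3m/1024}\Big\}.$$
Substitute $n=Bm$, and use $m^{5/4}e^{-m/1024}\le C$ and $m\ge256q$. The right side is at most $CLH(2BW)^{L+2}e^{-q/2}$. By (3), this is at most $\delta$ when $C_0$ is large enough. ∎

### C.2 Proof of Theorem 4.1

Take $C_1=8\cdot800^3$, $r=2k$ and $\gamma=1/(800k)$. Then
$$T\ge8\gamma^{-3},\qquad n_*=\gamma^2N\ge\gamma^2T\ge\max\{n_{\min},256Bk\}.$$
So Lemma A.1 applies with either $N$ or $T$. Every size in its sum lies in the pretraining range and is at least $256Bk$. Let $G$ be the statistic from Theorem 3.2, with $G=F$ in the mean-normalized case.

**(a)** Let $G'$ have degree at most $k$, and put $\alpha=\sup_{n\ge n_*}\|G'_n-g_n\|$. Lemmas 3.1 and A.1, applied to $G-G'$, give
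$$\sup_{n\ge N}\|G_n-G'_n\|^2\le\frac CN\sum_{n_*\le n\le N}\big(\|F_n-g_n\|+\delta+\alpha\big)^2\le C\big(\|F-g\|_{\rm pre}+\delta+\alpha\big)^2.$$
For $n\ge N$ we also have $\|F_n-g_n\|\le\|G_n-G'_n\|+\delta+\alpha$. Take the infimum over $G'$.

**(b)** Let $\pi_1$ be the polynomial of Lemma 3.1 for $G-\bar g$. Then $\pi_1(1/n)\le(M+\delta)^2$ for $\gamma^2T\le n\le T$. Lemma A.1 gives
$$|\pi_1(u)|\le C(M+\delta)^2\qquad(|u|\le1/T). \tag{10}$$
At $u=0$, this says $\|G_\infty-\bar g\|\le C(M+\delta)$.

Let $\pi_2$ be the polynomial for $G-G_\infty$. By the triangle inequality, $\pi_2(1/n)\le C(M+\delta)^2$ at the same sizes. So $\pi_2$ also satisfies (10), with a larger constant. Moreover $\pi_2(0)=0$. The Schwarz lemma gives
$$\|G_n-G_\infty\|^2\le C(M+\delta)^2\,T/n\qquad(n\ge T).$$
Take $F_\infty=G_\infty$.

**(c)** By (10) and Cauchy's estimate, $|\pi_1''|\le C(M+\delta)^2T^2$ on $[0,1/(2T)]$, which contains $[0,2/N]$. The line through the values of $\pi_1$ at $1/N$ and $2/N$ therefore differs from $\pi_1$ by at most $C(M+\delta)^2T^2/N^2$ on $[0,1/N]$. At $1/n$, that line equals
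$$\pi_1(1/N)-(1-N/n)\{\pi_1(2/N)-\pi_1(1/N)\}.$$
Finally, (10) and $\|F_n-G_n\|\le\delta$ give $|\mathcal R(n)-\pi_1(1/n)|\le C\delta(M+\delta)$ for all $n\ge T$. ∎

### C.3 Proof of Theorem 4.2

At least half of the pretraining sizes lie in $[N/2,N]$. So one of them, say $m$, has $\mathrm{KL}_m\le2\,\overline{\mathrm{KL}}$.

The expected log loss at size $n$ is $\mathrm{KL}_n+\mathrm{Ent}_n$. Each coordinate of log-softmax is $2$-Lipschitz in the supremum norm. The expected losses at sizes $n$ and $m$ thus differ by at most $2\Lambda\|F_n-F_m\|$. For $n\ge N$,
$$\mathrm{KL}_n\le\mathrm{KL}_m+(\mathrm{Ent}_m-\mathrm{Ent}_n)+2\Lambda\|F_n-F_m\|.$$
The entropy is nonincreasing in the context size, so the middle term is at most $\beta_{\lceil N/2\rceil}$. Since $m\ge N/2\ge T$, Theorem 4.1(b) with $\bar g=0$ gives $\|F_n-F_m\|\le C(M\sqrt{T/N}+\delta)$. ∎

### C.4 Proof of Corollary 4.3

For (i), use the degree-zero statistic $(f(x),\sigma^2)$ and Lemma B.1. For (ii), use the degree-$k$ statistic $F^{(k)}$. Since $n_*\ge256k$, its squared error is at most $4de^{-k\eta\lambda/2}$ for $n\ge n_*$.

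For (iii), the network $F^{(L)}$ has the stated pretraining error. For any other such network, apply Theorem 4.1(a) with the triple $(L,1,0)$. Part (i) and $n_*\ge L$ give $\mathrm{App}(g)\le\varrho(L)$. ∎

### C.5 Proof of Theorem 5.1

Put $a=\log(4/\varepsilon)$ and $r=\lfloor(L-1)/2\rfloor$, so that $r\ge L/3\ge3a$.

For a set $A$ of covariates, use the score $w(z,z')=\mathbf 1\{x'\in A\}$ in every layer. Every denominator is then the number $K$ of context covariates in $A$. Start from $\phi=1$. A first layer with $U=S=0$ and $V=1$ produces $\mathbf 1\{K\ge1\}$. A later layer with $U=1$, $V=0$ and $S=-\eta$ multiplies the state by $1-\eta/K$ when $K\ge1$. Unused layers are the identity.

In each case below we choose $K_0$, put $K_1=K_0r^2/a^2$, and take $\eta_1,\dots,\eta_r$ from (5). Then $Q(K)=\prod_i(1-\eta_i/K)$ satisfies
$$|Q(K)|\le2e^{-2a}\le\varepsilon/2\quad\text{on }[K_0,K_1].$$
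For $K>K_1$ it lies in $[0,1]$, and it tends to one as $K\to\infty$.

**Case $n_{\min}\ge BL$.** Take $A$ to be the whole space, so $K=n$, and take $K_0=n_{\min}$. The hypothesis on $N$ gives $N\le K_1$. Thus $D_n=Q(n)$ has both required properties.

**Case $n_{\min}<BL$.** Take $A$ of probability $1/B$, with $A$ the whole space if $B=1$. Take $K_0=r$, and use $2r+1\le L$ layers to compute
$$D_n=Q(K)\prod_{i=1}^r(1-i/K)\ \text{ if }K\ge1,\qquad D_n=0\ \text{ if }K=0.$$
This vanishes for $K\le r$. It has modulus at most $\varepsilon/2$ for $r\le K\le K_1$, and it lies in $[0,1]$ for $K>K_1$.

For $n\le N$, the binomial count $K$ has mean at most $N/B\le L^3/(54a^2)\le K_1/2$. Also $K_1=r^3/a^2\ge27a$. The Chernoff bound gives
$$\mathrm P(K>K_1)\le e^{-K_1/6}\le\varepsilon^2/4.$$
Hence $\|D_n\|\le\varepsilon$. As $n\to\infty$, we have $K\to\infty$ almost surely, so $\|D_n-1\|\to0$ by bounded convergence.

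In both cases the network has sharpness $B$, and its gain is at most $1+K_1\le L^2\max\{n_{\min},L\}$. ∎

### C.6 Proof of Theorem 5.2

Unrolling the layers gives
$$F_n-F_0=\sum_{r=1}^L\ \sum_{i_1,\dots,i_r=1}^ng_r(x;z_{i_1},\dots,z_{i_r}),$$
with square-integrable kernels that do not depend on $n$. Grouping coincidence patterns as in Section B.1 shows that $\|F_n-F_0\|^2$ is a polynomial in $n$. It vanishes at zero and is nonnegative on the positive integers. So it is either identically zero, or has degree at least one and a positive leading coefficient. These are the two stated alternatives. ∎
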